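# The Controlled Direct Effect without a Homogeneous Mediator Effect: Identification and Fractal Minimax Exponents in an Ordered Threshold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

With a randomized exposure and instruments for the mediator, Orihara et al. (2024) estimate the controlled direct effect (CDE) at rate $n^{-1/2}$. They assume that the unmeasured confounder modifies neither the direct effect nor the mediator effect. We study how much of this survives when only the direct effect is homogeneous. Some structure on the mediator is then needed. We use an ordered threshold model whose thresholds are smooth and strictly increasing in one continuous instrument, with a bounded outcome and no covariates.

For an interior mediator level, we give a necessary and sufficient condition for identification. When it holds, the minimax risk lies between the orders $n^{-1/2}$ and $n^{-1/3}$. If the thresholds also satisfy an expansion condition, the risk is $n^{-1/(3-\delta)+o(1)}$, where $\delta$ is the Hausdorff dimension of a set determined by the thresholds. Every exponent in $[1/3,1/2]$ occurs in a three-level cumulative logit model. The lower bounds hold even with known thresholds. A convex weighting procedure attains the upper bounds when the thresholds are known or estimated at the parametric rate.

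**Keywords**: effect heterogeneity, Hausdorff dimension, instrumental variable, minimax lower bound, ordinal mediator

## 1 Introduction

The CDE compares two exposure levels while the mediator is held fixed. Orihara et al. (2024) use it to study a genetic variant, daily cigarette consumption and a marker of diabetes. The variant is treated as randomized, but smoking is confounded, so they use other variants as instruments for smoking. Their structural mean model yields a $\sqrt n$-consistent estimator.

This result rests on a no additive interaction (NAI) assumption, following Wang and Tchetgen Tchetgen (2018). NAI makes two demands. The unmeasured confounder may not modify the direct effect of the variant, and it may not modify the effect of smoking. Only the first concerns the estimand. We ask whether the second can be removed, and at what cost.

The usual alternative to a homogeneous effect is a threshold model for selection (Heckman et al., 2006). Frölich and Huber (2017) use such first-stage structure in mediation analysis. Feng (2024) compares covariate groups at instrument values where their selection probabilities coincide. Such matching gives sufficient conditions for identification. Mogstad et al. (2018) obtain bounds in threshold models by linear programming, but this does not give an explicit criterion for the bounds to collapse. For continuous treatments, Torgovitsky (2015) and D'Haultfœuille and Février (2015) obtain identification by iterating first-stage maps, an idea that we borrow.

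We treat an interior level of an ordinal mediator, with thresholds that are smooth and strictly increasing in a scalar instrument. The outcome is bounded and there are no covariates. In this setting we obtain three results.

1. The CDE is identified exactly when a certain walk along the thresholds can continue forever. This can happen even if the two arms never have matching selection probabilities.
2. Whenever the CDE is identified, it can be estimated at rate $n^{-1/3}$ from known thresholds, with no smoothness assumption on the confounding.
3. When the walk is expanding, the minimax exponent is determined by the Hausdorff dimension of the set of points from which it continues forever.

Slow rates caused by identification on null sets are familiar (Khan and Tamer, 2010). Chen and Gao (2025) derive the rate $n^{-\sigma/(2\sigma+d-d')}$ for integrating a $\sigma$-smooth regression function over a $d'$-dimensional submanifold of $\mathbb R^d$. Our exponent has this form with a fractional $d'$. Here, however, no such set appears in the estimand, and the lower bound must exclude every other identifying formula. We know of no earlier version of the criterion or of these rates for the CDE.

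Section 2 sets up the model. Sections 3 and 4 treat identification and estimation, and Section 5 applies the results to cumulative logit models. Section 6 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries

We observe $n$ independent copies of $(A,Z,M,Y)$. The exposure is $A\in\{0,1\}$, the instrument is $Z\in[0,1]$, and the mediator is $M\in\{0,\dots,\bar m\}$. The potential outcomes $Y_{aj}$ lie in $[0,1]$, and $Y=Y_{AM}$. The unmeasured confounder is $U$. We fix a level $0<m<\bar m$ and estimate
$$\Delta=\mathrm E[Y_{1m}-Y_{0m}].$$
No model links the CDEs at different levels. Write
$$l_a(z)=\Pr(M<m\mid A=a,Z=z),\qquad r_a(z)=\Pr(M\le m\mid A=a,Z=z),\qquad p_a=r_a-l_a .$$

**Assumption 1 (Independence).** $A\perp Z$, and $(A,Z)\perp(U,Y_{aj})$ for all $a,j$.

**Assumption 2 (Homogeneous Direct Effect).** $\mathrm E[Y_{1m}-Y_{0m}\mid U]=\Delta$.

NAI is stronger: it requires $\mathrm E[Y_{aj}-Y_{00}\mid U]$ to be constant for all $a,j$.

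Assumptions 1 and 2 alone do not identify $\Delta$ for any mediator law with $\sup_{a,z}p_a(z)<1$. To see this, let $U=\pm1$ with equal probabilities. For small $\epsilon>0$, put
$$\Pr(M=m\mid a,z,U)=p_a(z)\{1+\epsilon(2a-1)U\},$$
and divide the remaining probability among the other levels in their observed proportions. Given $U$, let $Y_{am}$ be Bernoulli with mean $1/2+\epsilon^2(2a-1)-\epsilon U$, and let the other potential outcomes be fair coins. Then $Y$ is a fair coin independent of $(A,Z,M)$, although $\Delta=2\epsilon^2$. We therefore add the standard ordered selection model.

**Assumption 3 (Ordered Thresholds).** $U$ is uniform on $[0,1]$, and $M=\min\{j:U\le \Pr(M\le j\mid A,Z)\}$.

Assumptions 1 and 3 imply all the independence assumptions of Orihara et al. (2024). We call the law of $(A,Z,M)$ the *design*, and impose two regularity conditions on it.

**C.1** $0<\Pr(A=1)<1$, and the density of $Z$ is bounded above and away from zero.

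**C.2** The functions $l_a,r_a$ are infinitely differentiable on $[0,1]$ with positive derivatives, and $p_a>0$.

Decreasing thresholds are handled by replacing $Z$ with $1-Z$.

Put $\mu(u)=\mathrm E[Y_{0m}\mid U=u]$. For a fixed design and an integer $s\ge0$, let $\mathcal P_s$ contain the laws that satisfy Assumptions 1–3 and $|\mu^{(i)}|\le1$ for $1\le i\le s$. Thus $\mathcal P_0$ imposes no smoothness. We call $\Delta$ *identified* if any two members of $\mathcal P_s$ with the same observed law have the same $\Delta$. The minimax risk is
$$R_n(s)=\inf_{\hat\Delta}\sup_{\mathcal P_s}\mathrm E|\hat\Delta-\Delta|,$$
where the estimator may use the design. Positive constants $c,C$ may depend on the design, on $s$ and on fixed auxiliary choices, but not on $n$.

Let $I_a(z)=[l_a(z),r_a(z)]$, and let $k_{a,z}$ be the uniform density on $I_a(z)$. This is the density of $U$ given $A=a$, $Z=z$ and $M=m$. Hence
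$$y_a(z):=\mathrm E[Y\mid A=a,Z=z,M=m]=\int k_{a,z}(u)\mu(u)\,du+a\Delta. \tag{2.1}$$
We always use this continuous version of $y_a$, which the observed law determines by C.1.

## 3 Identification of CDE

### 3.1 Balancing Pairs and Zigzags

A *balancing pair* consists of probability measures $\nu_0,\nu_1$ on $[0,1]$ such that
$$\int k_{0,z}\,d\nu_0(z)=\int k_{1,z}\,d\nu_1(z)\quad\text{almost everywhere}.$$
It reweights the subjects with $M=m$ so that $U$ has the same law in both arms. By (2.1),
$$\Delta=\int y_1\,d\nu_1-\int y_0\,d\nu_0. \tag{3.1}$$

To decide whether such a pair exists, put
$$J=[\underline u,\bar u],\qquad \underline u=\max_a l_a(0),\qquad \bar u=\min_a r_a(1).$$
The set $J$ may be empty. A *step* goes up from $l_1(z)$ to $r_1(z)$, or down from $r_0(z)$ to $l_0(z)$, and has both ends in $J$. Let $D_a$ be the set of starting points of steps in arm $a$. The steps are given by the increasing maps
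$$T_1=r_1\circ l_1^{-1}\ \text{ on }D_1,\qquad T_0=l_0\circ r_0^{-1}\ \text{ on }D_0.$$

A *zigzag* is a sequence of consecutive steps. It is *closed* if it returns to its starting point. Zigzags resemble the "lightning bolts" of approximation theory (Marshall and O'Farrell, 1983). Define
$$K=\{x\in J:\text{an infinite zigzag starts at }x\}.$$

### 3.2 A Necessary and Sufficient Condition

**Theorem 1.** *Under Assumptions 1–3 and C.1–C.2, the following are equivalent for each $s\ge0$.*

*(i) $\Delta$ is identified in $\mathcal P_s$.*

*(ii) $K\ne\emptyset$.*

*(iii) A balancing pair exists.*

*(iv) There is a closed zigzag, or there are intervals $I_0(z),I_1(z')\subset J$ that meet in exactly one point.*

*If these conditions fail, then $R_n(s)\ge c$ for all $n$.*

The proof is in Appendix B.1. A matching point, where $I_0(z)=I_1(z')$, is a closed zigzag with two steps.

For a weak instrument, matching is the only possibility. Suppose that every value of $l_0$ and $l_1$ is below every value of $r_0$ and $r_1$. Then intervals cannot meet in a single point, and steps must alternate. A closed zigzag is a periodic orbit of the increasing map $T_0\circ T_1$, so it gives a fixed point. Hence $\Delta$ is identified exactly when a matching point exists. Section 5 shows that stronger instruments permit much more.

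## 4 Estimating Strategy and Minimax Rates

### 4.1 Balancing Estimator

Write $k_i=k_{A_i,Z_i}$. Let $\hat k_i$ be an estimate of $k_i$ computed without the outcomes, and put $\varepsilon_n=\max_i\|\hat k_i-k_i\|_1$. Consider nonnegative weights on the subjects with $M_i=m$ that sum to one in each arm. Let $\hat w$ minimize the convex function
$$\Big\|\sum_{i:M_i=m}(2A_i-1)w_i\hat k_i\Big\|_1+\|w\|_2, \tag{4.1}$$
and set $\hat\Delta=\sum_{i:M_i=m}(2A_i-1)\hat w_iY_i$. If an arm has no such subject, set $\hat\Delta=0$. This construction follows minimax linear estimation (Donoho, 1994; Armstrong and Kolesár, 2021). It needs neither a bandwidth nor knowledge of $K$.

A balancing pair has *order* $t\in[0,1]$ if $\nu_a(B)\le C|B|^t$ for both arms and every interval $B$ of positive length $|B|$. Every balancing pair has order $0$.

**Theorem 2.** *Suppose that Assumptions 1–3 and C.1–C.2 hold, and that a balancing pair of order $t$ exists. Then*
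$$\sup_{\mathcal P_0}\mathrm E|\hat\Delta-\Delta|\le Cn^{-1/(3-t)}+4\,\mathrm E\varepsilon_n, \tag{4.2}$$
*and, for each $s\ge0$,*
$$cn^{-1/2}\le R_n(s)\le Cn^{-(s+1)/(2s+3-t)}. \tag{4.3}$$
*In particular, $R_n(0)\le Cn^{-1/3}$ whenever $\Delta$ is identified.*

The proof is in Appendix B.2. For intervals $I,I'$ of positive length,
$$\big\|1_I/|I|-1_{I'}/|I'|\big\|_1\le 2|I\triangle I'|/|I|. \tag{4.4}$$
Thus estimating the thresholds with expected uniform error $O(n^{-1/2})$ does not change the rate in (4.2).

### 4.2 The Exact Exponent

Call the design *expanding* if, for some $q$, the product of the derivatives $T_a'$ along every zigzag of $q$ steps exceeds one. Exchanging the arm labels reverses all zigzags, so designs for which these products are all below one are covered after relabeling.

**Theorem 3.** *Suppose that Assumptions 1–3 and C.1–C.2 hold, that the design is expanding, and that $K\ne\emptyset$. Let $\delta$ be the Hausdorff dimension of $K$. Then, for each $s\ge0$,*
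$$R_n(s)=n^{-\frac{s+1}{2s+3-\delta}+o(1)}.$$
*If $D_0\cap D_1\ne\emptyset$, then $\delta=1$ and $R_n(s)\asymp n^{-1/2}$. Otherwise $\delta<1$, and the rate $n^{-1/2}$ is unattainable for every $s$. For $s=0$, the estimator $\hat\Delta$ attains the exponent if $\mathrm E\varepsilon_n=O(n^{-1/2})$.*

The proof is in Appendix B.3. For the lower bound, we construct confounding that cancels a direct effect exactly, except on a set of instrument values of measure about $h^{1-\delta}$. A direct effect of size $h^{s+1}$ can be hidden in this way.

## 5 Application to Cumulative Logit Models

Let $M\in\{0,1,2\}$ and $m=1$. Assume C.1 and
$$\operatorname{logit}l_a(z)=\alpha_a+\beta_az,\qquad \operatorname{logit}r_a(z)=\alpha_a+\kappa_a+\gamma_az, \tag{5.1}$$
where $\beta_a$, $\gamma_a$, $\kappa_a$ and $\kappa_a+\gamma_a-\beta_a$ are positive. Then C.2 holds. Both corollaries below are proved in Appendix B.4.

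### 5.1 Proportional Odds

Suppose that $\gamma_a=\beta_a$ in both arms. The length of $J$ on the logit scale is
$$\ell=\min_a(\alpha_a+\kappa_a+\beta_a)-\max_a\alpha_a,$$
with a negative value meaning that $J$ is empty. Let $g$ be the largest number of which $\kappa_0$ and $\kappa_1$ are both integer multiples. Put $g=0$ if their ratio is irrational.

**Corollary 1.** *Under Assumptions 1–3 and model (5.1) with $\gamma_a=\beta_a$, the CDE is identified if and only if*
$$\ell\ge\kappa_0+\kappa_1-g.$$
*If the inequality is strict, then $R_n(0)\asymp n^{-1/2}$.*

This is the threshold in the periodicity theorem of Fine and Wilf (1965). When $\kappa_0\ne\kappa_1$, there is no matching point. A sufficiently wide instrument range nevertheless gives the parametric rate, whatever the heterogeneity of the mediator effect.

### 5.2 Nonproportional Odds

On the logit scale, $T_1$ and $T_0$ have slopes $\gamma_1/\beta_1$ and $\beta_0/\gamma_0$. Runs of steps in one direction have bounded length. Returning to the original scale changes the derivative along a zigzag by a bounded factor. The design is therefore expanding if both slopes are at least one and one of them is larger.

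**Corollary 2.** *Under Assumptions 1–3, every number in $[1/3,1/2]$ is the exponent of $R_n(0)$ for some model (5.1). Specifically, for $0<\beta\le1$, take*
$$\begin{aligned}\operatorname{logit}l_0&=2z,&\operatorname{logit}r_0&=1+2z,\\ \operatorname{logit}l_1&=\beta z,&\operatorname{logit}r_1&=1+(1+\beta)z.\end{aligned} \tag{5.2}$$
*Then Theorem 3 applies with $\delta=\log2/\log(1+1/\beta)$.*

For $\beta=1/2$, the set $K$ consists of three middle-thirds Cantor sets on the logit scale, and
$$R_n(0)=n^{-1/(3-\log2/\log3)+o(1)},$$
with exponent about $0.422$.

This loss comes entirely from weakening NAI. For $\beta<1$, the functions $1,l_0,r_0,l_1,r_1$ in (5.2) are linearly independent. Indeed, the complex poles of $r_0$ and $r_1$ have real parts $-1/2$ and $-1/(1+\beta)$, those of $l_0$ and $l_1$ have real part zero, and $i\pi/2$ is a pole of $l_0$ alone. Use these five functions as instruments in equation (3.1) of Orihara et al. (2024), with the saturated structural mean model. Its Jacobian is their Gram matrix times an invertible matrix. Under NAI, their estimator is therefore $\sqrt n$-consistent in the same design.

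## 6 Discussions and Conclusions

Within the ordered threshold model of Section 2, removing homogeneity of the mediator effect can destroy identification, retain the parametric rate, or produce any minimax exponent between $1/3$ and $1/2$. Which case occurs depends only on the law of $(A,Z,M)$, so it can be examined before the outcomes are used.

The threshold model is an assumption that Orihara et al. (2024) do not make. Our positive results therefore exchange one assumption for another. Our lower bounds remain valid for every larger model. They also cover continuous outcomes, since the two outcome values in the proofs can be replaced by draws from two fixed densities with different means.

We have determined the exact exponent only for expanding designs and for proportional odds above the threshold. For other identified designs, we have only the bounds of Theorem 2. We have not removed the $o(1)$ in Theorem 3, and we have not treated covariates or vector instruments.

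## Appendix A: Auxiliary Lemmas

By monotonicity, $D_1$ and $T_0(D_0)$ are closed initial segments of $J$, while $D_0$ and $T_1(D_1)$ are closed final segments. Any of them may be empty.

The starting points of zigzags with $N$ steps form a compact set, and at most two steps leave any point. Thus $K\ne\emptyset$ exactly when arbitrarily long zigzags exist. If $D_0\cap D_1\ne\emptyset$, these two sets cover $J$, and $K=J$.

**Lemma 1.** *Let $\omega_a$ be finite nonnegative measures on $D_a$, not both zero, such that*
$$\sum_a\int\{H(T_ax)-H(x)\}\,d\omega_a(x)=0 \tag{A.1}$$
*for every continuous $H$. Then a balancing pair exists. It has order $t$ if $\omega_a(B)\le C|B|^t$ for all intervals $B$.*

*Proof.* Transport $\omega_1$ by $l_1^{-1}$ and $\omega_0$ by $r_0^{-1}$. Multiply the results by $p_1$ and $p_0$ to obtain $\nu_1$ and $\nu_0$. Taking $H(x)=\int_0^xf$ in (A.1) gives
$$\iint k_{1,z}f\,du\,d\nu_1=\iint k_{0,z}f\,du\,d\nu_0$$
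for every bounded measurable $f$. The choice $f=1$ shows that the two masses are equal, and hence positive. Normalize them. All these operations preserve the bound on intervals, up to a constant. ∎

For smooth $H$, let $\|H\|$ be the largest supremum norm of its derivatives of orders $0,\dots,s+1$ on its domain. Define the residuals
$$e_a^H(z)=H(r_a(z))-H(l_a(z))-a\,p_a(z).$$

**Lemma 2.** *For smooth $H$ on $[0,1]$,*
$$R_n(s)\ge c\min\Big\{(1+\|H\|)^{-1},\ \Big(n\sum_a\int_0^1(e_a^H)^2\Big)^{-1/2}\Big\},$$
*where $c$ does not depend on $H$. If both residuals vanish, then $\Delta$ is not identified.*

*Proof.* In the first law, let all potential outcomes be fair coins independent of $U$. In the second, change only $Y_{0m}$ and $Y_{1m}$, making $Y_{am}$ Bernoulli with conditional mean $1/2+\epsilon\{a-H'(U)\}$. Both laws belong to $\mathcal P_s$ if $\epsilon(1+\|H\|)\le1/4$, and their CDEs are $0$ and $\epsilon$.

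The second law has $y_a=1/2-\epsilon e_a^H/p_a$. The Kullback–Leibler divergence between the observed samples is therefore at most $Cn\epsilon^2\sum_a\int(e_a^H)^2$. When it is at most $1/2$, the total variation distance is at most $1/2$, and Le Cam's two-point inequality gives risk at least $\epsilon/4$. If the residuals vanish, the observed laws coincide. ∎

**Notation when $D_0\cap D_1=\emptyset$.** Extend $r_1\circ l_1^{-1}$ and $l_0\circ r_0^{-1}$ to smooth increasing diffeomorphisms $T_1,T_0$ of $\mathbb R$ without fixed points. Let $D_a^\rho$ be the closed $\rho$-neighborhood of $D_a$, and put $D^\rho=D_0^\rho\cup D_1^\rho$. Fix $\rho_0>0$ so that the two neighborhoods are disjoint. Choose smooth functions $T,\psi$ on $\mathbb R$ such that
$$T(x)=T_a(x),\qquad \psi(x)=a\{T_a(x)-x\}\qquad\text{for }x\in D_a^{\rho_0}.$$
For $j\ge1$ and $0<\rho\le\rho_0$, put
$$K_j^\rho=\{x:x,Tx,\dots,T^{j-1}x\in D^\rho\}.$$
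These compact sets decrease to $K$ as $j\uparrow\infty$ and $\rho\downarrow0$.

Given $\rho$, choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $D^{\rho/2}$ and is supported in $D^\rho$. Put $\chi_j=\prod_{i=0}^j\chi\circ T^i$. This function is supported in $K_{j+1}^\rho$, and
$$\chi_j(Tx)=\chi_{j+1}(x)\qquad\text{for }x\in D^{\rho/2}. \tag{A.2}$$

The next lemma removes the intervals that are not close to being contained in $J$.

**Lemma 3.** *Suppose that $D_0\cap D_1=\emptyset$, and fix $\rho$. For every smooth compactly supported $H$ on $\mathbb R$, there is a smooth $\tilde H$ on $[0,1]$ with*
$$\|\tilde H\|\le C(1+\|H\|),\qquad \sum_a\int_0^1(e_a^{\tilde H})^2\le C\int_{D^{\rho/2}}(H\circ T-H-\psi)^2.$$
*The constant does not depend on $H$.*

*Proof.* By compactness, there is $\eta>0$ such that $I_a(z)\subset[\underline u-\eta,\bar u+\eta]$ implies $l_1(z)\in D_1^{\rho/2}$ for $a=1$, and $r_0(z)\in D_0^{\rho/2}$ for $a=0$.

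Choose $a$ so that $r_{1-a}(1)=\bar u$. Let $F$ be the upward map of arm $a$, namely $T_1$ or $T_0^{-1}$. Put
$$f(x)=H(x)-H(F^{-1}x)-a(x-F^{-1}x),$$
so that $e_a^H=f\circ r_a$. Take a smooth $\theta:\mathbb R\to[0,1]$ that is zero on $(-\infty,\bar u]$ and one on $[\bar u+\eta,\infty)$. Replace $H$ by
$$H-\sum_{j\ge0}(\theta f)\circ F^{-j}.$$
On each bounded interval, only boundedly many terms are nonzero. The function is unchanged on $(-\infty,\bar u]$, so the residual of arm $1-a$ is unchanged. By telescoping, the residual of arm $a$ is multiplied by $1-\theta(r_a(z))$.

Perform the mirror-image operation at $\underline u$, using forward iterates, and call the result $\tilde H$. The norm bound follows because on $[0,1]$ both operations involve finitely many fixed smooth maps.

The new residuals are no larger in absolute value than the old ones. They vanish unless $I_a(z)\subset[\underline u-\eta,\bar u+\eta]$. For such $z$, the old residual is $\pm(H\circ T-H-\psi)$ evaluated at $l_1(z)$ or $r_0(z)$. A change of variables completes the proof. ∎

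## Appendix B: Proofs

We use two classical results.

- **Poincaré–Denjoy theorem** (Katok and Hasselblatt, 1995, Chapters 11–12). For an orientation-preserving $C^2$ diffeomorphism of the circle, either every forward orbit is dense, or every forward orbit converges to a periodic orbit.
- **Lasota–Yorke theorem** (Lasota and Yorke, 1973). Suppose that a self-map of a compact interval has finitely many branches, each $C^2$ up to its endpoints, with derivative bounded below by a constant greater than one. Then it has an invariant probability density of bounded variation.

### B.1 Proof of Theorem 1

*(ii) implies (iii).* Along an infinite zigzag, place mass $1/N$ at the start of each of the first $N$ steps, assigning it to the arm of that step. The left side of (A.1) telescopes to $O(1/N)$. A weak subsequential limit has total mass one and satisfies (A.1). Apply Lemma 1.

*(iii) implies (i).* This is (3.1).

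*(i) implies (ii).* Suppose that $K=\emptyset$. Then $D_0\cap D_1=\emptyset$, and $K_N^\rho=\emptyset$ for some $N,\rho$. Hence
$$H=-\sum_{j\ge0}\chi_j\cdot(\psi\circ T^j)$$
is a finite sum. By (A.2), $H\circ T-H=\psi$ on $D^{\rho/2}$. Lemmas 3 and 2 show that $\Delta$ is not identified and that $R_n(s)\ge c$.

*(iv) implies (ii).* A closed zigzag can be repeated. Two intervals as in (iv) exist exactly when $D_0$ meets $D_1$ or $T_0(D_0)$ meets $T_1(D_1)$. In the first case a step leaves every point of $J$, and in the second a step enters every point of $J$. Either gives arbitrarily long zigzags.

*(ii) implies (iv).* Suppose that both of these intersections are empty. An infinite zigzag uses both arms, so
$$D_1=[\underline u,b_1],\quad D_0=[b_0,\bar u],\quad T_0(D_0)=[\underline u,v_0],\quad T_1(D_1)=[v_1,\bar u],$$
with $b_1<b_0$ and $v_0<v_1$. Make a circle by adding an arc from $\bar u$ to $\underline u$. Extend $T_0,T_1$ to a smooth orientation-preserving circle diffeomorphism that maps $[b_1,b_0]$ onto the new arc and the new arc onto $[v_0,v_1]$.

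An infinite zigzag is a forward orbit in the closed proper subset $D_0\cup D_1$. By the Poincaré–Denjoy theorem, it converges to a periodic orbit in that set. This orbit is a closed zigzag. ∎

### B.2 Proof of Theorem 2

Let $\mathcal C(w)$ be (4.1) with $k_i$ in place of $\hat k_i$. The two criteria differ by at most $2\varepsilon_n$. Condition on all $(A_i,Z_i,M_i)$. By (2.1), the two terms of $\mathcal C(\hat w)$ bound the absolute bias and the standard deviation of $\hat\Delta$. The conditional risk is therefore at most $\min_w\mathcal C(w)+4\varepsilon_n$.

Divide $[0,1]$ into equal bins of length $h\asymp n^{-1/(3-t)}$. By a Chernoff bound, every bin contains at least $cnh$ subjects with $M=m$ in each arm, except with probability $Ch^{-1}e^{-cnh}$. The error is at most two on the exceptional event.

Outside that event, spread the mass $\nu_a(B)$ equally among the subjects of arm $a$ with $M=m$ in bin $B$. By (4.4), $z\mapsto k_{a,z}$ is Lipschitz in $L^1$, so the first term of $\mathcal C$ is at most $Ch$. Also,
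$$\|w\|_2^2\le\frac C{nh}\sum_{a,B}\nu_a(B)^2\le\frac{Ch^{t-1}}n.$$
This proves (4.2).

For (4.3), use bins of length $h\asymp n^{-1/(2s+3-t)}$. Let $\Pi(z,z')$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree at most $s$. It is bounded by $C/h$ and vanishes unless $z,z'$ share a bin. Put $g_a(z')=\int\Pi(z,z')\,d\nu_a(z)$. Let $\pi_a(z)\ge c$ be the joint density of $(A,Z,M)$ at $(a,z,m)$, and consider
$$\frac1n\sum_{i:M_i=m}(2A_i-1)\frac{g_{A_i}(Z_i)}{\pi_{A_i}(Z_i)}Y_i .$$
Its mean is $\sum_a(2a-1)\int\Pi y_a\,d\nu_a$. By (2.1) and C.2, the $s$th derivative of $y_a$ is Lipschitz, uniformly over $\mathcal P_s$. The bias is thus $O(h^{s+1})$. The variance is at most $Cn^{-1}\sum_a\int g_a^2\le Ch^{t-1}/n$. This gives the upper bound. The lower bound is Lemma 2 with $H=0$. ∎

### B.3 Proof of Theorem 3

First suppose that $b\in D_0\cap D_1$. Then $K=J$ and $\delta=1$. Define $T:J\to J$ as $T_1$ below $b$ and as $T_0$ elsewhere. The Lasota–Yorke theorem gives a bounded invariant density for $T^q$. Averaging its first $q$ images gives a bounded invariant density for $T$. Lemma 1 yields a balancing pair of order one, and Theorem 2 gives the result.

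From now on, $D_0\cap D_1=\emptyset$. Write $d_j=(T^j)'$.

**Step 1: derivative estimates.** By compactness, we can decrease $\rho_0$ so that $\inf d_q>1$ on $K_q^{\rho_0}$. Hence, for some $\lambda>1$,
$$d_j\ge c\lambda^{j-i}d_i\quad\text{on }K_j^{\rho_0},\qquad 0\le i\le j. \tag{B.1}$$
On the same set, for each $k\ge1$,
$$|(T^j)^{(k)}|\le C_kd_j^k,\qquad |(\log d_j)^{(k)}|\le C_kd_j^k. \tag{B.2}$$

We prove (B.2) by induction on $k$. The first bound is trivial for $k=1$. If it holds through order $k$, differentiating $\log d_j=\sum_{i<j}(\log T')\circ T^i$ and using (B.1) gives the second bound through order $k$. Differentiating $d_j=\exp(\log d_j)$ then gives the first bound at order $k+1$.

For an interval $B\subset K_j^{\rho_0}$, we have $\int_Bd_j=|T^jB|\le C$. The second bound in (B.2) therefore gives
$$\sup_Bd_j\le C\inf_Bd_j. \tag{B.3}$$

**Step 2: $\delta<1$.** Take $x<x'$ in $K$. By (B.1), their orbits eventually lie in different sets $D_a$. At the first such time, the image of $[x,x']$ contains the gap between $D_1$ and $D_0$. By (B.3), $[x,x']$ contains an interval of length $c(x'-x)$ that misses $K$.

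Apply this to the extreme points of $K\cap B$, for any compact interval $B$. If they span less than half of $B$, use instead a part of $B$ outside them. In either case, a subinterval of $B$ of length $c|B|$ misses $K$. Thus, for a fixed large $N$, at least one of the $N$ equal parts of any interval misses $K$. Iterating gives $\delta\le\log(N-1)/\log N<1$.

**Step 3: balancing pairs of every order $t<\delta$.** If $\delta=0$, Theorem 1 supplies the pair of order zero that we need. Otherwise fix $0<t<\delta$. We adapt the covering argument of Misiurewicz and Szlenk (1980).

Enlarge $q$ so that $S=T^q$ has derivative at least $\Lambda$ along zigzags, where $\Lambda^t>2$. A *cell of level $j$* is the nonempty set of starting points of zigzags with a prescribed sequence of $jq$ arms. Cells of level $j$ are disjoint compact intervals of length at most $\Lambda^{-j}$, and the cells of all levels form a tree. A cell $Q$ of level $j$ is *full of type $G$* if $S^{j-1}(Q)$ equals the level-one cell $G$.

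The children of $Q$ correspond to the level-one cells that meet the interval $S^j(Q)$. All but at most two of those cells are contained in that interval, so at most two children are not full. The points of $K$ that lie in only finitely many full cells therefore form a countable union of sets, each covered for every $i$ by $2^i$ intervals of length $\Lambda^{-i}$. Their dimension is at most $\log2/\log\Lambda<t$.

Let $K_G$ consist of the points of $K\cap G$ that lie in infinitely many full cells of type $G$. If $Q$ is full of type $G$ and level $j$, then $S^{j-1}$ maps $Q$ diffeomorphically onto $G$, and maps its full descendants to full cells of the same type. Thus every point of $K$ that lies in infinitely many full cells belongs to one of countably many diffeomorphic copies of the sets $K_G$. Some $K_G$ must have dimension $\delta$.

Let $\mathcal F_i$ be the family of full cells of type $G$ inside $G$ that have exactly $i$ such ancestors. Its members are disjoint, cover $K_G$, and have length at most $\Lambda^{-i}$. Since $t<\delta$, we have $\sum_{Q\in\mathcal F_i}|Q|^t\to\infty$.

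For $i\ge1$, each $Q\in\mathcal F_i$ is mapped onto $G$ by some $T^{n_Q}$. Its inverse $f_Q:G\to Q$ is a contraction, and (B.3) gives $c_Q:=\min f_Q'\ge c|Q|$. We can therefore select finitely many disjoint cells and probabilities $\pi_Q\le c_Q^t$ that sum to one.

Let $\sigma=\sum_Q\pi_Q(f_Q)_*\sigma$ be the law of the limit of independent random compositions of these maps. It has no atoms. Let $\gamma>0$ be the least distance between selected cells. For an interval $B$ with $\sigma(B)>0$, take the longest word such that
$$B\cap\operatorname{supp}\sigma\subset f_{Q_1}\circ\dots\circ f_{Q_k}(G).$$
Then $B$ meets two of the images at the next level, so $|B|\ge\gamma\prod_ic_{Q_i}$. Consequently,
$$\sigma(B)\le\prod_i\pi_{Q_i}\le(|B|/\gamma)^t.$$

The measure $\omega=\sum_Q\sum_{j<n_Q}T^j_*(\sigma|_Q)$ is supported in $D_0\cup D_1$ and also satisfies $\omega(B)\le C|B|^t$. It is invariant, because $T_*\omega-\omega=\sum_Q\pi_Q\sigma-\sigma=0$. Lemma 1 gives a pair of order $t$. Letting $t\uparrow\delta$ in Theorem 2 proves the upper bound and the assertion about $\hat\Delta$.

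**Step 4: few points survive to a fine scale.** Fix $\delta<t<1$. We show that, for some $\rho$, the sets
$$E_h=\bigcup_{j\ge1}\{x\in K_j^\rho:d_j(x)\ge1/h\}$$
have Lebesgue measure
$$|E_h|\le Ch^{1-t}\qquad(h>0). \tag{B.4}$$
The idea of iterating one efficient cover goes back to Furstenberg (1967).

Cover $K$ by finitely many open intervals $B_i$, each meeting $K$, with $\sum_i|B_i|^t$ as small as required below. Let $n_i$ be the first $j$ for which $|T^jB_i|>\rho_0$. Earlier images meet $K$ and hence lie in $D^{\rho_0}$. By (B.1) and (B.3), $n_i$ is finite and
$$\frac1{C_0|B_i|}\le d_{n_i}\le\frac{C_0}{|B_i|}\quad\text{on }B_i,$$
where $C_0\ge1$ does not depend on the cover. Choose the cover so that $|B_i|\le\min(\rho_0,1/2)$ and $C_0^{2-t}\sum_i|B_i|^t\le1$.

By compactness, $K_N^\rho\subset\bigcup_iB_i$ for some $\rho\le\rho_0$ and $N>\max_in_i$. For $h$ below some $h_0>0$, the index $j$ in the definition of $E_h$ must be at least $N$. Each $x\in E_h$ then lies in some $B_i$ and satisfies $T^{n_i}x\in E_{C_0h/|B_i|}$. Therefore
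$$|E_h|\le\sum_iC_0|B_i|\,\big|E_{C_0h/|B_i|}\big|.$$
Bound (B.4) holds for $h\ge h_0$ because $E_h\subset D^\rho$. Since $C_0/|B_i|\ge2$, the last display extends it, with the same constant, to $h\ge h_0/2$, then to $h\ge h_0/4$, and so on.

**Step 5: the hard alternative.** Use this $\rho$, and take a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. For $0<h\le1$, put
$$H=-\sum_{j\ge0}\chi_j\cdot(\psi\circ T^j)\cdot\zeta(hd_j).$$
The $j$th term is supported in $K_{j+1}^\rho\cap\{d_j\le2/h\}$, so the sum is finite by (B.1).

On that set, for $k\le s+1$, the Leibniz rule and (B.1)–(B.2) give
$$|\chi_j^{(k)}|\le\Big(C\sum_{i\le j}d_i\Big)^k\le Cd_j^k.$$
The $k$th derivatives of $\psi\circ T^j$ and $\zeta(hd_j)$ obey the same final bound, the latter because $hd_j\le2$. Since $d_j\ge c$, all derivatives of the $j$th term through order $s+1$ are at most $Cd_j^{s+1}$. At each point, sum up to the last contributing index and apply (B.1). This gives
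$$\|H\|\le Ch^{-(s+1)}. \tag{B.5}$$

On $D^{\rho/2}$, (A.2) and the chain rule give
$$H\circ T-H-\psi=\sum_{j\ge1}\chi_j\cdot(\psi\circ T^j)\,\{\zeta(hd_j)-\zeta(hd_j/T')\}.$$
A term is nonzero at $x$ only if $x\in K_{j+1}^\rho$ and $c\le hd_j(x)\le C$. By (B.1), this holds for boundedly many $j$. The sum is thus uniformly bounded and vanishes outside $E_{h/c}$. By (B.4),
$$\int_{D^{\rho/2}}(H\circ T-H-\psi)^2\le Ch^{1-t}. \tag{B.6}$$

Lemmas 2 and 3, with (B.5) and (B.6), yield
$$R_n(s)\ge c\min\{h^{s+1},(nh^{1-t})^{-1/2}\}.$$
Taking $h=n^{-1/(2s+3-t)}$ gives $R_n(s)\ge cn^{-(s+1)/(2s+3-t)}$. Let $t\downarrow\delta$. ∎

### B.4 Proofs of the Corollaries

We work on the logit scale, which preserves dimensions and the orders of measures.

*Corollary 1.* The steps are all translations by $+\kappa_1$ or $-\kappa_0$ with both ends in $J$. Two intervals as in Theorem 1(iv) exist exactly when $\ell\ge\kappa_0+\kappa_1$.

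A closed zigzag requires $g>0$. A shortest one has distinct vertices, at least $\kappa_0/g$ upward steps, and at least $\kappa_1/g$ downward steps. Its vertices lie in a translate of $g\mathbb Z$, so $\ell\ge\kappa_0+\kappa_1-g$. Conversely, addition of $\kappa_1$ modulo $\kappa_0+\kappa_1$ gives a closed zigzag on $\{0,g,\dots,\kappa_0+\kappa_1-g\}$. This can be translated into $J$ when the inequality holds. Theorem 1 proves the criterion.

Now let the inequality be strict. If $g>0$, average this closed zigzag over a short interval of translations. If $g=0$, use Lebesgue measure, which is invariant under the same rotation of an interval of length $\kappa_0+\kappa_1$ in $J$. In both cases Lemma 1 gives a pair of order one, and Theorem 2 applies. ∎

*Corollary 2.* In (5.2), put $b=1+1/\beta\ge2$. Then
$$J=[0,2+\beta],\quad D_1=[0,\beta],\quad D_0=[1,2+\beta],\quad T_1x=1+bx,\quad T_0x=x-1.$$
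The design is expanding. For $\beta=1$, the sets $D_0,D_1$ meet and $\delta=1$.

For $\beta<1$, a zigzag from $x\in D_1$ returns to $D_1$ at $bx$ if $bx\le\beta$, and at $bx-1$ if $bx\ge1$. Otherwise it stops. Hence $K\cap D_1$ is the Cantor set generated by $x\mapsto x/b$ and $x\mapsto(x+1)/b$. The set $K$ consists of its translates by $0,1,2$, so $\delta=\log2/\log b$. These designs give every $\delta\in(0,1]$.

Finally, replace the two slopes of arm 1 by $\beta_1=1/4$ and $\gamma_1=1/2$. The design remains expanding, and the return map to $D_1=[0,1/4]$ is $x\mapsto2x$. Thus $K=\{0,1\}$ and $\delta=0$. By Theorem 3, every exponent in $[1/3,1/2]$ occurs. ∎
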